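# Finding Your Place Below Connectivity: A Sharp Threshold for the Averaging Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Averaging dynamics of Becchetti, Clementi, Natale, Pasquale and Trevisan, nodes start from random signs, repeatedly average their neighbors' values, and choose a color from the direction of their last move. They proved that it finds the two communities of a stochastic block model when the expected degree $d$ lies between $5\log n$ and about $n^{1/3}$.

We remove the upper restriction and determine how far the lower one can be pushed. For a fixed ratio of internal to external degree, reconstruction in $O(\log n)$ rounds has a sharp threshold at $d=c^*\log n$, with an explicit $c^*\le 1/4$. This is below the connectivity threshold, and also below the degree $\frac12\log n$ at which localized eigenvectors obstruct the spectral analysis. We compute the exact exponent of the error as a function of the round. It shows that the dynamics can reach the statistically optimal error and later lose the communities completely.

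## 1 Introduction

Give each node of a graph a random sign. In every round, let each node replace its value by the mean of its neighbors' values, turning red if the value went down and blue otherwise. Becchetti et al. [5] introduced this Averaging protocol. They showed that it detects communities even though the nodes have no identities and know nothing about the graph.

Their main result on the stochastic block model concerns two communities of $n$ nodes, with expected internal degree $a$ and expected external degree $b<a$. Put
$$d=a+b,\qquad \nu=\frac{a-b}{d},\qquad \sigma=\frac{(a-b)^2}{d}.$$
By [5, Theorem 4.7], if $\sigma$ exceeds a large constant, only an $O(1/\sigma)$ fraction of the nodes is misclassified after $O(\log n)$ rounds. The proof requires $5\log n<d<n^{1/3-\Omega(1)}$.

That proof needs the community eigenvalue of the transition matrix, which is close to $\nu$, to dominate all the other nontrivial eigenvalues. This condition meets a barrier at $d=\frac12\log n$. If $d=c\log n$ with $c<1/2$, about $n^{1-2c}$ paths of two nodes hang off the graph, and each creates an eigenvalue near $1/\sqrt2$. For $\nu<1/\sqrt2$, polynomially many eigenvalues therefore exceed the community eigenvalue.

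We show that the unmodified protocol works beyond this barrier, and we find where it stops working.

### 1.1 Our contributions

**Weak reconstruction beyond the spectral barrier.** When $b=\Omega(d)$, the error bound $O(1/\sigma)$ holds as soon as
$$d\ge(1+\epsilon)\min\Big\{\frac12,\ \frac{\log d}{4\log\sigma}\Big\}\log n .$$
It is reached after about $\log n/\log\sigma$ rounds, and no upper bound on $d$ is needed. For $d\ge\frac{1+\epsilon}2\log n$ it suffices that $b\ge(\log n)/n$, at the cost of a constant factor in the number of rounds (Theorem 3.2).

**The error as a function of time.** Let $d=c\log n$ with $c$ and $\nu$ fixed, and define
$$\mu_k=\cos\frac{\pi}{2k},\qquad I=\frac{(\sqrt a-\sqrt b)^2}{\log n},\qquad g(\tau)=\min_{2\le k\le 1/c}\Big\{kc-\frac12-\tau\log\frac{\mu_k}{\nu}\Big\}.$$
Here $k$ is an integer, and an empty minimum is $+\infty$. The coloring is no better than a random guess until round $(1+o(1))\log n/\log d$. After that, the error at round $\tau\log n$ is
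$$n^{-\min\{I,\,g(\tau)\}+o(1)}\ \text{ if } g(\tau)\ge0,\qquad\qquad \tfrac12-o(1)\ \text{ if } g(\tau)<0,$$
except that it is zero when $I>1$ (Theorem 4.6). The rate $n^{-I+o(1)}$ is the minimax rate for centralized algorithms [20].

For example, take $d=0.4\log n$ and $a=3b$. The error has the optimal exponent until about round $0.71\log n$. By round $0.87\log n$ the coloring is useless.

**The sharp threshold.** Reconstruction in $O(\log n)$ rounds thus has a threshold $c^*(\nu)$. It equals $1/4$ for all $\nu\le1/\sqrt2$, and has order $\sqrt{1-\nu}$ as $\nu\to1$ (Corollary 4.7). The protocol also fails for diverging degrees $d=o(\log n)$ (Theorem 5.1). Our lower bounds cover the first $O(\log n)$ rounds and exclude the boundary values $c=1/2,1/3,\dots$.

The main idea is to measure the localized modes in $\ell_1$ instead of $\ell_2$. Dangling paths with $k$ nodes have density $n^{-kc}$. They can dominate the Euclidean norm of the state while adding only $n^{-kc}\mu_k^t$ to the value of a typical node. The community signal has size $n^{-1/2}\nu^t$. The function $g$ compares these two quantities, and the equation $2c=1/2$ gives the constant $1/4$.

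### 1.2 Related work and additional remarks

**Dynamics for block reconstruction.** Later work adapted averaging to asynchronous communication [4, 16] and to volume-regular graphs [6]. Time windows appear in [4, 6], but those analyses still assume that the community eigenvectors lead the spectrum. Stopping a power iteration early is also a known clustering heuristic [15]. We know of no earlier guarantee for the protocol below the spectral barrier, and of no matching lower bound.

**General algorithms for block reconstruction.** Centralized methods detect communities even at constant degree [7, 17, 18]. Our results concern what this elementary dynamics achieves. Exact recovery has its threshold at $I=1$ [1]. That threshold is attained by the second eigenvector of the adjacency matrix [3] and by that of the transition matrix [10], so the case $I>1$ of Theorem 4.6 is to be expected from [10]. Lemma 4.2 uses the leave-one-out method of these two papers.

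**The spectrum of sparse random graphs.** Hoffman, Kahle and Paquette [13], building on [9], located the barrier $\frac12\log n$ for Erdős–Rényi graphs. Lemma 3.1 adapts their separation of low-degree nodes, and the part of Theorem 3.2 above the barrier follows quickly from it. Paths of low-degree nodes are known to slow down mixing [12] and to defeat spectral clustering [2]. The extremal property of paths in Lemma 4.1(a) is a discrete form of an inequality of Nicaise [19].

## 2 Preliminaries

**Model and protocol.** The node set is $V=V_1\cup V_2$ with $|V_1|=|V_2|=n$. Edges appear independently, with probability $a/n$ inside a community and $b/n$ across. Let $A$ be the adjacency matrix, $D$ the diagonal matrix of the degrees $d_v$, and $P=D^{-1}A$. An isolated node keeps its value. Put
$$\chi=\mathbf 1_{V_1}-\mathbf 1_{V_2},\qquad B=\frac d{2n}(\mathbf 1\mathbf 1^\top+\nu\chi\chi^\top).$$

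> **Averaging protocol [5].** Draw $x\in\{-1,1\}^V$ uniformly. At round $t\ge1$ the vector of values is $P^tx$. Node $v$ is blue if $\Delta_t(v)\ge0$ and red otherwise, where $\Delta_t=P^tx-P^{t-1}x$.

Let $\mathrm{err}_t\in[0,1/2]$ be the fraction of misclassified nodes under the better of the two ways of matching colors to communities. We write *w.h.p.* for probability $1-n^{-\Omega(1)}$ and *a.a.s.* for probability $1-o(1)$. Logarithms are natural, and $C$ denotes constants that may change from line to line. Standard tools are listed in Appendix A.

**Light nodes and traps.** If $d=\Omega(\log n)$, then w.h.p.
$$\max_v d_v\le Cd,\qquad \|A-B\|\le C\sqrt d,\qquad \sum_v(d_v-d)^2=\|(A-B)\mathbf 1\|^2\le Cnd. \tag{1}$$
This follows from the Chernoff bound and [14].

Given $\eta\in[(\log d)^{-1/2},1/10]$, call $v$ *light* if $d_v<\eta d$, and *heavy* otherwise. By (1) there are $O(n/d)$ light nodes. A *trap* is a component of the subgraph induced by the light nodes.

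For a fixed graph $F$ with $O(\log n)$ nodes and $e$ edges, and $j$ given nodes of $F$,
$$\Pr(F\subseteq G\text{ and the }j\text{ nodes are light})\le(d/n)^e\xi^j,\qquad \xi=e^{-(1-\eta-\eta\log(1/\eta)-o(1))d}. \tag{2}$$
To see this, apply the Chernoff bound to the $j$ independent numbers of neighbors outside $F$.

Delete the traps that are entire components of $G$. Call the remaining node set $V'$ and its set of light nodes $L$. Unless stated otherwise, matrices act on $\mathbb R^{V'}$. Write $P=Q+T$, where $T$ consists of the entries of $P$ indexed by $L\times L$.

**Norms.** The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the unweighted $\ell_2,\ell_1,\ell_\infty$ norms and their operator norms. Thus $\|X\|_1$ is the largest absolute column sum and $\|X\|_\infty$ the largest absolute row sum. We write $\|X\|_{\max}$ for the largest absolute entry and $\|X\|_{\rm sum}$ for the sum of all absolute entries.

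Let $\pi(v)\propto d_v$ be the stationary distribution on $V'$. Put $\langle f,h\rangle=\sum_v\pi(v)f(v)h(v)$, with norm $\|\cdot\|_\pi$ and adjoint $X^*$, and let $fh^*$ be the map $y\mapsto\langle h,y\rangle f$. The matrices $P,Q,T$ are self-adjoint. Since degrees lie in $[1,Cd]$,
$$\pi(v)\le C/n,\qquad \|X^*\|_1\le Cd\,\|X\|_\infty,\qquad \|X\|\le\sqrt{Cd}\,\|X\|_\pi. \tag{3}$$
We also use
$$X^t-Y^t=\sum_{s<t}X^{t-1-s}(X-Y)Y^s,\qquad \|XYZ\|_{\rm sum}\le\|X\|_1\|Y\|_{\rm sum}\|Z\|_\infty. \tag{4}$$
Finally, put $\bar P=P-\mathbf 1\mathbf 1^*$. Then $\bar P^t=P^t-\mathbf 1\mathbf 1^*$ for $t\ge1$, so $\Delta_t=(\bar P^t-\bar P^{t-1})x$ for $t\ge2$.

## 3 Weak reconstruction beyond the spectral barrier

Erasing the edges inside traps restores the spectral gap. The following lemma is proved in Appendix B.

**Lemma 3.1.** *If $d=\Omega(\log n)$, then w.h.p. $\|Q-\mathbf 1\mathbf 1^*-\nu\chi\chi^*\|_\pi\le C/(\eta\sqrt d)$.*

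The erased part $T$ may have constant spectral norm. However, it has so few entries that for a short time most nodes do not feel it.

**Theorem 3.2 (Weak reconstruction).** *For every $\epsilon\in(0,1)$ there is $\sigma_0$ such that the following hold when $\sigma\ge\sigma_0$.*

1. *If $b\ge\epsilon d$ and $d\ge(1+\epsilon)\min\{\frac12,\frac{\log d}{4\log\sigma}\}\log n$, then w.h.p. $\mathrm{err}_t=O(1/\sigma)$ at round $t=2+\lceil(1+\frac\epsilon2)\frac{\log n}{\log\sigma}\rceil$.*
2. *If $b\ge(\log n)/n$ and $d\ge\frac{1+\epsilon}2\log n$, then w.h.p. $\mathrm{err}_t=O(1/\sigma)$ for all $t\ge2+8\frac{\log n}{\log\sigma}$.*

*Proof.* Choose a constant $\eta$ so small that $\xi\le e^{-(1-\epsilon/20)d}$. Put $M=Q-\mathbf 1\mathbf 1^*$, so that $\bar P=M+T$. Let $\delta=O(d^{-1/2})$ be the bound in Lemma 3.1, and note that $\delta/\nu=O(\sigma^{-1/2})$.

By the Weyl and Davis–Kahan theorems, $M$ has an eigenvalue $\lambda=\nu\pm\delta\ge\nu/2$ whose eigenvector satisfies $\|\phi\|_\pi=1$ and $\|\phi-\chi\|_\pi=O(\sigma^{-1/2})$. All other eigenvalues have modulus at most $\delta$.

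Heavy nodes have $\pi(v)=\Omega(1/n)$, so $\chi(v)\phi(v)\ge1/2$ at all but $O(n/\sigma)$ nodes. The Littlewood–Offord bound then gives $|\langle\phi,x\rangle|\ge n^{-1/2-\epsilon/20}$ w.h.p. We can write
$$\Delta_t=\alpha\phi+y+z,\qquad \alpha=\lambda^{t-1}(\lambda-1)\langle\phi,x\rangle,\qquad \|y\|_\pi\le2\delta^{t-1},$$
where $z=(\bar P^t-M^t)x-(\bar P^{t-1}-M^{t-1})x$. By Markov's inequality it suffices to prove
$$\|y\|_\pi=O(|\alpha|/\sqrt\sigma)\qquad\text{and}\qquad\|z\|_1=O(|\alpha|\,n/\sigma). \tag{5}$$

*Part 1.* Here $1-\lambda\ge\epsilon$, and $(\delta/\lambda)^{t-2}\le n^{-1/2-\epsilon/5}$ if $\sigma_0$ is large. This gives the first bound in (5).

By (2), the expected number of edges between light nodes is $O(nd\xi^2)$. If $d\ge\frac{1+\epsilon}2\log n$, then $T=0$ w.h.p., and so $z=0$.

Otherwise $\ell=\log d/\log\sigma$ lies in $[1,2)$, and $d\ge(1+\epsilon)\frac\ell4\log n$. Hence $t=O(\log n/\log\log n)$ and $2^t=n^{o(1)}$. Since $\nu=\sigma^{(1-\ell)/2}$, we get $|\alpha|\ge n^{-(1+\epsilon/2)\ell/2}$. By Markov's inequality, w.h.p.
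$$\|T\|_{\rm sum}\le n^{1+\epsilon/20}\xi^2\le n^{1+\epsilon/20-(1+0.9\epsilon)\ell/2}.$$
As $\|\bar P^s\|_1\le Cd$ and $\|M\|_\infty\le2$, (4) gives
$$\|z\|_1\le Cd\,2^t\|T\|_{\rm sum}\le|\alpha|\,n^{1-\epsilon/8}.$$
This suffices because $\sigma\le d\le\log n$.

*Part 2.* Again $T=0$ w.h.p., so $z=0$ and $P\phi=\lambda\phi$. Since $a\ge d/2$, each $G[V_i]$ w.h.p. has a component with at least $0.9n$ nodes. An edge joins these two components with probability at least $1-e^{-0.8nb}$. On the resulting component of $G$ the vector $\phi$ takes both signs, so $1-\lambda\ge(2n)^{-3}$. For large $\sigma_0$ we have $(\delta/\lambda)^{t-2}\le n^{-3.9}$, and (5) follows. ∎

## 4 Tight analysis for logarithmic degree

In this section $d=c\log n$, where $c>0$ and $\nu\in(0,1)$ are fixed. Note that $I=c(1-\sqrt{1-\nu^2})<c$. Set
$$\eta=(\log d)^{-1/2},\qquad \Lambda=\frac{\log n}{\log d},\qquad r_0=\lfloor c\Lambda/2\rfloor,\qquad K=\max\{1,\lfloor1/c\rfloor\}.$$
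We write $X\preceq Y$ for $X\le n^{o(1)}Y$, uniformly over the nodes and rounds considered. The symbol $\delta$ now denotes a sufficiently large quantity of the form $d^{-1/2+o(1)}$. We often use that $(C/\eta)^{O(\Lambda)}$ and $(1+o(1))^{O(\log n)}$ are both $n^{o(1)}$.

A *$k$-tail* is a path $w_1,\dots,w_k$ whose only other incident edge joins $w_1$ to an outside node, its *anchor*. It is *isolated* if no other light node lies within distance $r_0$ of it.

### 4.1 Signal, bulk and traps

Lemmas 4.1–4.4 are proved in Appendices B–D.

**Lemma 4.1.** *The following hold a.a.s.*

- (a) *Every trap is a tree with at most $1/c$ nodes. There are $\preceq n^{1-kc}$ traps with $k$ nodes, and their blocks in $T$ have spectral radius at most $\mu_k$.*
- (b) *Every ball of radius $r_0$ contains at most $J=O(1)$ light nodes.*
- (c) *For $2\le k<1/c$ there are $n^{1-kc+o(1)}$ isolated $k$-tails.*
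- (d) *Every set $S$ of heavy nodes has at least $\min\{\eta n/4,\ \eta^2d|S|/C\}$ heavy neighbors. If $|S|\ge\eta n/4$, all but $o(n)$ nodes have a neighbor in $S$.*
- (e) *The number of nodes with $\chi(v)(A\chi)(v)\le\sqrt\eta\,d_v$ is $\preceq n^{1-I}$. If $I<1$, the number of heavy nodes with $\chi(v)(A\chi)(v)\le-\sqrt\eta\,d_v$ is $\succeq n^{1-I}$.*

The next lemma provides a substitute for the second eigenvector.

**Lemma 4.2.** *A.a.s. there are $\lambda=\nu\pm\delta$ and $\phi$ with $\|\phi\|_\pi=1$, $\|\phi-\chi\|_\pi\le\delta$ and $\|\phi\|_\infty=O(1)$, such that every heavy node $v$ satisfies*
$$(P\phi)(v)=\lambda\phi(v)=(P\chi)(v)+O(\eta).$$

From now on we fix graphs satisfying (1) and Lemmas 3.1, 4.1 and 4.2, so that only $x$ is random. Put $E=Q-\mathbf 1\mathbf 1^*-\lambda\phi\phi^*$. After enlarging $\delta$, we have $\|E\|_\pi\le\delta$.

**Lemma 4.3 (Decomposition).** *For $1\le t=O(\log n)$ we can write $\bar P^t=E^t+S_t+\sum_{k=2}^KZ_{k,t}$, where*
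$$\|S_t\|_{\max}\preceq\nu^t/n,\qquad \|Z_{k,t}\|_1\preceq\mu_k^t,\qquad \|Z_{k,t}\|_{\rm sum}\preceq n^{1-kc}\mu_k^t.$$
*Moreover, a.a.s. $|\langle\phi,x\rangle|\succeq n^{-1/2}$ and $S_tx=\alpha_t(\phi+z_t)$, where $\alpha_t=(1+o(1))\lambda^t\langle\phi,x\rangle$ and $\|z_t\|_1\preceq n^{1-c}$.*

For the lower bounds we need to know that the noise from a tail does reach distant nodes.

**Lemma 4.4.** *For each isolated $k$-tail $\Gamma$ with $k\ge2$ there are $\mu=\mu_k+o(1)$ and a vector $\psi$ with the following properties.*

1. *$\|\psi\|_1\preceq1$, and $|\psi(w)|\preceq n^{-c/8}$ for $w$ at distance more than $r_0/2$ from $\Gamma$.*
2. *If $r\le(1-\Omega(1))\Lambda$ and a path of heavy nodes of length at most $r$ joins $v$ to the anchor, then $\psi(v)\succeq d^{-r}$.*
3. *For $1\le t=O(\log n)$ we have $\sum_{j=2}^kZ_{j,t}\psi=\mu^t\psi+y+y'$, where $\|y\|_1\preceq n^{-c/4}\mu_k^t$ and $\|y'\|_\infty\preceq\delta^t+\mu_k^t/n$.*

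The last lemma turns noise at individual nodes into a coloring that splits a set.

**Lemma 4.5.** *Let $H$ be a matrix, $U$ a set of nodes and $\theta>0$. Suppose that $\Pr(|(Hx)(v)|\le2\theta)\le\varrho$ for all $v\in U$, and that $\theta^2|U|^2\ge n^\beta\|H\|_1\|H\|_{\rm sum}$ for a constant $\beta>0$. Then with probability $1-O(1/n)$ each of the sets $\{Hx>\theta\}$ and $\{Hx<-\theta\}$ contains at least $(1-\varrho-o(1))|U|/2$ nodes of $U$.*

*Proof.* Let $f(s)=\min\{1,(s/\theta-1)_+\}$ and $Y=\sum_{v\in U}f((Hx)(v))$. By symmetry, $\mathbb EY\ge(1-\varrho)|U|/2$. Flipping $x(w)$ changes $Y$ by at most $2\theta^{-1}\sum_v|H(v,w)|$. The squares of these bounds sum to at most $4n^{-\beta}|U|^2$. Apply McDiarmid's inequality with deviation $n^{-\beta/4}|U|$, and then repeat with $-H$. ∎

### 4.2 The error exponent and the threshold

**Theorem 4.6 (Error exponent).** *Let $c\notin\{1/2,1/3,\dots\}$ and $\epsilon>0$. Let $t=t(n)\ge1$ satisfy $t/\log n\to\tau\in[0,\infty)$. Then a.a.s.:*

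1. *if $t\le(1-\epsilon)\Lambda$ or $g(\tau)<0$, then $\mathrm{err}_t=\frac12-o(1)$;*
2. *if $t\ge(1+\epsilon)\Lambda$, $g(\tau)\ge0$ and $I<1$, then $\mathrm{err}_t=n^{-\min\{I,g(\tau)\}+o(1)}$;*
3. *if $t\ge(1+\epsilon)\Lambda$ and $I>1$, then $\mathrm{err}_t=0$.*

*The upper bounds on the error hold for every $c>0$.*

*Proof.* Write $g=g(\tau)$.

**Step 1: early rounds.** Let $t\le(1-\epsilon)\Lambda$, $H=P^t-P^{t-1}$ and $\theta=n^{-1/2+\epsilon/4}$. Balls of radius $t$ have at most $n^{1-\epsilon+o(1)}$ nodes. So by Lemma 4.1(d), the number of heavy nodes within distance $i$ of a heavy node $v$ grows by a factor at least $\eta^2d/C$ at each step $i\le t$.

Hence $m\ge\frac12(\eta^2d/C)^t$ nodes $w$ lie at distance exactly $t$ from $v$. Each of them has $H(v,w)=P^t(v,w)\ge(Cd)^{-t}$. By Littlewood–Offord,
$$\Pr(|(Hx)(v)|\le2\theta)\le Cm^{-1/2}\big(1+\theta(Cd)^t\big)=o(1).$$
Also $\|H\|_1\|H\|_{\rm sum}\le Cdn$. Applying Lemma 4.5 to the heavy nodes of each community gives $\mathrm{err}_t=\frac12-o(1)$.

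In the remaining steps $t\ge2$. By Hoeffding's inequality, (3) and Lemma 4.3, the following hold for $s\in\{t-1,t\}$ with probability $1-O(1/n)$:
$$\|S_sx\|_\infty\preceq n^{-1/2}\nu^t,\qquad \|E^sx\|_\infty\preceq\delta^t. \tag{6}$$
For a constant $\gamma>0$ we also have
$$\delta^t\preceq n^{-\gamma/2}\nu^t\qquad\text{whenever } t\ge\gamma\Lambda. \tag{7}$$

**Step 2: the signal.** Let $t\ge(1+\epsilon)\Lambda$. Lemma 4.3, (6) and (7) give $\Delta_t=\alpha(\phi+z+z')$, where
$$|\alpha|\succeq n^{-1/2}\nu^t,\qquad \|z\|_1\preceq n^{1-c}+n^{1-g},\qquad \|z'\|_\infty\preceq n^{-\epsilon/2}.$$
Call $v$ *exceptional* if it is light or $|z(v)|>\eta$. There are $\preceq n^{1-c}+n^{1-g}$ exceptional nodes. By Lemma 4.2, at every other node with $|(P\chi)(v)|\ge\sqrt\eta$, the sign of $\Delta_t(v)/\alpha$ is that of $(P\chi)(v)$.

Lemma 4.1(e) and $I<c$ now give $\mathrm{err}_t\preceq n^{-\min\{I,g\}}$. If $I>1$, then $g=\infty$ and fewer than one node is wrong, which proves part 3. If $I<\min\{1,g\}$, the second half of Lemma 4.1(e) gives the matching lower bound.

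**Step 3: the noise from the traps.** Two cases remain: (A) $g<0$, and (B) $0\le g\le I$ with $t\ge(1+\epsilon)\Lambda$.

Let $k$ be the largest index attaining the minimum in $g(\tau)$. Our assumption on $c$ gives $kc<1$. Put $\omega=n^{-kc}\mu_k^t$. Then $n^{-1/2}\nu^t=\omega n^{g+o(1)}$. Moreover $n^{-jc}\mu_j^t\preceq\omega$ for $j\le k$, and $n^{-jc}\mu_j^t\le\omega n^{-\Omega(1)}$ for $k<j\le K$.

Let $\beta>0$ be a sufficiently small constant in terms of $c,\nu,\tau$. By Step 1 we may assume $t\ge(1-\beta)\Lambda$. Put $\kappa=-\beta$ in case (A) and $\kappa=g+2\beta$ in case (B), and set
$$\theta=\omega n^{\kappa-\beta},\qquad r=\lceil(kc-\kappa)\Lambda\rceil,\qquad n_0=n^{1-\max\{\kappa,0\}},\qquad H=\sum_{j=2}^k(Z_{j,t}-Z_{j,t-1}).$$
In both cases $0<kc-\kappa<1$ and $\theta n_0\ge\omega n^{1-2\beta}$.

Call a vector *negligible* if its absolute value is at most $o(\theta)\mathbf 1$ plus a vector of $\ell_1$ norm at most $\omega n^{1-3\beta}$. Such a vector exceeds $\theta$ in modulus at only $O(n_0n^{-\beta})$ nodes. By (6), (7) and Lemma 4.3, the vector $\Delta_t-Hx$ is negligible.

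*Many nodes are near tails.* Let $m$ be a large constant in case (A), and let $m=1$ in case (B). Divide the isolated $k$-tails into $m$ groups of nearly equal size. Their anchors are heavy and distinct. Let $U$ be the set of nodes joined to an anchor of every group by a heavy path of length at most $r$. Applying Lemma 4.1(d) $r$ times, starting from the anchors of a group, gives $|U|=2n-o(n)$ in case (A) and $|U|\succeq n_0$ in case (B).

The following two deterministic vectors are negligible:
$$v\mapsto n^{-c/8}\sum_w|H(v,w)|,\qquad v\mapsto\max_\Gamma\big|(H\psi_\Gamma)(v)-\mu_\Gamma^{t-1}(\mu_\Gamma-1)\psi_\Gamma(v)\big|.$$
Here $(\mu_\Gamma,\psi_\Gamma)$ is the pair that Lemma 4.4 assigns to $\Gamma$. For the first vector, use $\|H\|_{\rm sum}\preceq n\omega$. For the second, use Lemma 4.4(3): the terms $y'$ are uniformly $o(\theta)$, and the terms $y$ of all $\preceq n^{1-kc}$ tails have total $\ell_1$ norm $\preceq\omega n^{1-c/4}$. Remove from $U$ the $o(|U|)$ nodes where either vector exceeds $\theta$.

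*Each nearby tail gives a large coefficient.* Let $v\in U$, and let $\Gamma$ be one of its $m$ tails. By Lemma 4.4(2),
$$\Big|\sum_wH(v,w)\psi_\Gamma(w)\Big|\succeq\mu_k^td^{-r}\succeq\theta n^\beta.$$
By Lemma 4.4(1), nodes $w$ farther than $r_0/2$ from $\Gamma$ contribute $\preceq\theta$ to this sum. Since $\|\psi_\Gamma\|_1\preceq1$, some $w$ within distance $r_0/2$ of $\Gamma$ has $|H(v,w)|>2\theta$.

The tails are isolated, so these $m$ nodes $w$ are distinct. Littlewood–Offord gives
$$\Pr(|(Hx)(v)|\le2\theta)\le\min\{1/2,\ m^{-1/2}\}.$$

*Conclusion.* We have $\|H\|_1\|H\|_{\rm sum}\preceq n^{1+kc}\omega^2$, while $\theta^2n_0^2\ge n^{2-4\beta}\omega^2$. So Lemma 4.5 applies to any subset of $U$ of size $\succeq n_0$.

In case (A), apply it to $U\cap V_1$ and to $U\cap V_2$. This gives $\mathrm{err}_t\ge\frac12-m^{-1/2}-o(1)$, and $m$ is arbitrary.

In case (B), apply it to the larger of these two sets. One community then contains $\succeq n_0$ nodes of each color. Hence $\mathrm{err}_t\succeq n^{-g-2\beta}$, and $\beta$ is arbitrarily small. ∎

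Write $g_c$ to show the dependence on $c$, and define
$$c^*(\nu)=\inf\{c>0:\ g_c(\tau)>0\text{ for some }\tau\ge0\}.$$

**Corollary 4.7 (Sharp threshold).**

1. *If $c>c^*(\nu)$, there is $t=O(\log n)$ such that a.a.s. $\mathrm{err}_t\le n^{-\Omega(1)}$.*
2. *If $c<c^*(\nu)$ and $1/c\notin\mathbb N$, then for every constant $\tau_0$, a.a.s. $\min_{1\le t\le\tau_0\log n}\mathrm{err}_t=\frac12-o(1)$.*
3. *With $j=\lceil\pi/(2\arccos\nu)\rceil$, we have $\frac1{2j}\le c^*(\nu)\le\min\{\frac14,\frac1j\}$. In particular, $c^*(\nu)=\frac14$ for $\nu\le1/\sqrt2$.*

*Proof.* For $c'>c$ we have $g_{c'}\ge g_c+2(c'-c)$. Part 1 therefore follows from Theorem 4.6. The same inequality shows that $g_c(\tau)<0$ for all $\tau$ when $c<c^*$.

For part 2, fix $\zeta>0$. Steps 1 and 3 show that $\Pr_x(\mathrm{err}_t<\frac12-\zeta)=O(1/n)$ whenever $t/\log n$ converges. Apply this along subsequences to the round $t\le\tau_0\log n$ that maximizes the probability. The maximum is thus $o(1/\log n)$, and a union bound over the rounds finishes the proof.

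For part 3, note that $j$ is the least index with $\mu_j\ge\nu$. If $c\le1/(2j)$, the term $k=j$ makes $g_c\le0$ everywhere. If $c>1/j$, then $g_c(\tau)>0$ for large $\tau$. If $c>1/4$, then $g_c(0)>0$. ∎

## 5 Moving below logarithmic degree: An outlook

Although $c^*(\nu)\to0$ as $\nu\to1$, no choice of $a$ and $b$ rescues the protocol in logarithmic time once the degree is sublogarithmic. The proof is in Appendix E.

**Theorem 5.1.** *Let $d\to\infty$ and $d=o(\log n)$. For every constant $\tau_0$, a.a.s. $\min_{1\le t\le\tau_0\log n}\mathrm{err}_t=\frac12-o(1)$.*

We leave three questions open:

- the lower bounds when $1/c$ is an integer, where only $n^{o(1)}$ of the largest traps exist;
- the behavior after $\omega(\log n)$ rounds when $c<c^*(\nu)$;
- whether the degree condition in Theorem 3.2(1) remains sharp when $\nu\to0$.

# Appendix

## A Toolkit

**Adjacency concentration** [14, Theorem 5.2]. Consider a graph on $N$ nodes with independent edges of probabilities at most $\bar d/N$, where $\bar d\ge c_0\log N$ and $c_0>0$. Then $\|A-\mathbb EA\|\le C(c_0)\sqrt{\bar d}$ with probability at least $1-1/N$.

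**Weyl and Davis–Kahan.** A self-adjoint perturbation of norm $\delta$ moves each eigenvalue by at most $\delta$. If a simple eigenvalue is at distance $\gamma\ge4\delta$ from the others, its unit eigenvector moves by $O(\delta/\gamma)$, up to sign.

**Connected graphs** [8, Lemma 1.9]. The second eigenvalue of the transition matrix of a connected graph on $N$ nodes is at most $1-N^{-3}$.

**Random signs.** Let $x$ be uniform in $\{-1,1\}^N$.

- *Hoeffding:* $\Pr(|h^\top x|>s\|h\|)\le2e^{-s^2/2}$.
- *Littlewood–Offord* [11]: if $m\ge1$ entries of $h$ have modulus at least $h_0$, then $h^\top x$ lies in any given open interval of length $2h_0$ with probability at most $\min\{1/2,m^{-1/2}\}$. Hence $\Pr(|h^\top x|\le s)\le C(1+s/h_0)/\sqrt m$.
- *McDiarmid:* if flipping $x(w)$ changes $Y$ by at most $c_w$, then $\Pr(Y\le\mathbb EY-s)\le\exp(-2s^2/\sum_wc_w^2)$.

## B Structure of the random graph

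### B.1 Proof of Lemma 3.1

By (2), the expected number of nodes with at least $J$ light neighbors is at most $2n(2d\xi)^J$. This is at most $1/n$ for a large constant $J$, so we may assume that there are none.

For a vector $u$, put $W(u)=uu^\top+\nu(\chi u)(\chi u)^\top$, where $\chi u$ is the entrywise product. Conjugation by $D^{1/2}$ turns $\|\cdot\|_\pi$ into the spectral norm and $\mathbf 1\mathbf 1^*+\nu\chi\chi^*$ into $W(\sqrt\pi)$. It turns $Q$ into $D^{-1/2}AD^{-1/2}$ with the light–light block erased.

The squared norm of the light–heavy block equals the spectral radius of the product of the light–heavy and heavy–light blocks of $P$. Row sums bound this by $J/(\eta d)$.

By (1), the heavy–heavy block is within $C/(\eta\sqrt d)$ of $W(u_1)$, where $u_1(v)=\sqrt{d/(2nd_v)}$ on heavy nodes and $u_1=0$ on $L$. Let $u_2(v)=\sqrt{d_v/(2nd)}$. For both heavy and light $v$,
$$(u_1(v)-u_2(v))^2\le\frac{(d_v-d)^2}{2n\eta d^2}.$$
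So (1) gives $\|u_1-u_2\|^2\le C/(\eta d)$. It also gives $\|u_2\|^2=1+O(d^{-1/2})$. Since $\sqrt\pi=u_2/\|u_2\|$, we conclude that $\|W(u_1)-W(\sqrt\pi)\|\le C/\sqrt{\eta d}$. ∎

### B.2 Proof of Lemma 4.1

Here $\xi=n^{-c+o(1)}$.

**(a)** For fixed $k$, (2) bounds the expected number of trees on $k$ light nodes by $n^{1-kc+o(1)}$, and that of cycles on $k$ light nodes by $n^{-kc+o(1)}$. Markov's inequality, for $k\le\lfloor1/c\rfloor+1$, gives all claims except the spectral one.

Consider a trap in $V'$ with $k\ge2$ nodes. Deleting all but one of its outgoing edges can only increase the entries of its block. So assume it has one outgoing edge, and root the tree at the outer endpoint $o$ of that edge. Let $f>0$ be the Perron vector, with eigenvalue $\cos\vartheta$ for some $\vartheta\in(0,\pi/2)$, and put $f(o)=0$.

Suppose that $k\vartheta<\pi/2$. We claim that a node $u$ with parent $u^-$ and a subtree of $m$ nodes satisfies
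$$\frac{f(u^-)}{f(u)}\ge\frac{\cos m\vartheta}{\cos(m-1)\vartheta}.$$
Let its children $u_i$ have subtrees of $m_i$ nodes. By induction, $f(u_i)/f(u)\le\cos\vartheta+\sin\vartheta\tan m_i\vartheta$. The eigenvalue equation and the superadditivity of $\tan$ on $[0,\pi/2)$ give
$$\frac{f(u^-)}{f(u)}=\cos\vartheta-\sum_i\Big(\frac{f(u_i)}{f(u)}-\cos\vartheta\Big)\ge\cos\vartheta-\sin\vartheta\tan(m-1)\vartheta,$$
which is the claim. Taking $m=k$ yields $f(o)>0$, a contradiction. Thus $\cos\vartheta\le\mu_k$.

A $k$-tail attains equality, with $f(w_i)=\sin(i\pi/2k)$.

**(b)** A ball containing $J$ light nodes contains a tree through them with at most $Jr_0$ edges. There are $n^{o(1)}$ shapes of such marked trees. By (2), their expected number is $\preceq n\,d^{Jr_0}\xi^J\preceq n^{1-cJ/2}$. Take $J>2/c$.

**(c)** Count the $k$-tails inside $V_2$ with anchor in $V_1$. Their expected number is $(1+o(1))\,n\,b\,a^{k-1}e^{-kd}=n^{1-kc+o(1)}$.

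Each is a component of $G[V_2]$ and determines its anchor, so two distinct ones are disjoint. For disjoint paths, the two defining events share only $k^2$ required non-edges. Their joint probability is therefore at most $1+o(1)$ times the product, and Chebyshev's inequality gives concentration.

By (2), the expected number of non-isolated $k$-tails is $\preceq n\,d^{r_0}\xi^{k+1}\preceq n^{1-kc-c/2}$.

**(d)** Let $S'$ be the set of heavy nodes with a neighbor in $S$. By (b) and (1),
$$\tfrac12\eta d|S|\le\mathbf 1_S^\top A\mathbf 1_{S'}\le\tfrac dn|S||S'|+C\sqrt{d|S||S'|},$$
which gives the first claim. If no node of $U$ has a neighbor in $S$, then $\frac bn|S||U|\le C\sqrt{d|S||U|}$. For $|S|\ge\eta n/4$ this gives $|U|=O(n/(\eta d))$.

**(e)** Let $X$ and $Y$ be the internal and external degrees of $v$, so that $\chi(v)(A\chi)(v)=X-Y$. With $e^s=\sqrt{a/b}$,
$$\Pr(X-Y\le C\sqrt\eta\,d)\le e^{o(d)}\,\mathbb Ee^{-s(X-Y)}\le e^{-d+2\sqrt{ab}+o(d)}=n^{-I+o(1)}.$$
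Markov's inequality and (1) prove the first claim.

For the second, consider the event that $X=\lfloor\sqrt{ab}\rfloor$ and $Y=X+\lceil2\sqrt\eta\,d\rceil$. It implies the required property, and by Stirling's formula it has probability $n^{-I+o(1)}$. The same estimate holds conditionally on the status of any one edge. The events for two nodes are independent given the edge between them, so their covariance is $\preceq n^{-1-2I}$. Chebyshev's inequality applies when $I<1$. ∎

## C The signal vector: proof of Lemma 4.2

We work on all of $V$. Let $\tilde D$ be diagonal with entries $\tilde d_v=\max\{d_v,\eta d\}$, and put $N=\tilde D^{-1/2}A\tilde D^{-1/2}$. By (1),
$$\|\sqrt d\,\tilde D^{-1/2}\mathbf 1-\mathbf 1\|^2\le Cn/(\eta d),\qquad\text{and hence}\qquad\|N-B/d\|\le C/(\eta\sqrt d).$$
The eigenvalues of $B/d$ are $1$, $\nu$ and $0$. So the second eigenvalue of $N$ is $\lambda=\nu\pm\delta$, at constant distance from all the others. Let $w$ be its eigenvector of norm $\sqrt{2n}$, and put $\phi=\sqrt d\,\tilde D^{-1/2}w$. With the right choice of sign,
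$$A\phi=\lambda\tilde D\phi,\qquad \|\phi-\chi\|\le\delta\sqrt n.$$
Put $\Phi=\|\phi\|_\infty$, and note that $\Phi\ge1/2$.

Let $A^v$ be $A$ with the edges at $v$ deleted. Under (1) we also have $\|A^v-B\|\le C\sqrt d$. Whenever the latter bound holds, the same construction gives $\tilde D^v,N^v,w^v,\phi^v$ with the same estimates. These objects are independent of the edges at $v$.

The vector $A^v\phi-\lambda\tilde D^v\phi$ has modulus at most $\eta d\Phi$ at $v$ and at most $2\Phi$ at each neighbor of $v$. It vanishes elsewhere. Therefore $z=d^{-1/2}(\tilde D^v)^{1/2}\phi$ satisfies $\|(N^v-\lambda)z\|=O(\Phi)$, and also $\|z\|\le\sqrt{2n}$.

By the eigenvalue gap, $\|z-\alpha w^v\|=O(\Phi)$ for some $|\alpha|\le1$. Hence
$$\|\phi-\alpha\phi^v\|=O(\Phi/\sqrt\eta).$$
Comparing both vectors with $\chi$ gives $|1-\alpha|=O(\delta\Phi)$.

Let $X_v=\{u:|\phi^v(u)-\chi(u)|>d^{-1/4}\}$, taken to be empty if $\phi^v$ is undefined. It has at most $nd^{-1/2+o(1)}$ nodes. Given $A^v$, the number of neighbors of $v$ in $X_v$ is a sum of independent indicators with mean at most $d^{2/3}$. It exceeds $j=Cd/\log d$ with probability at most $(ed^{2/3}/j)^j\le n^{-2}$, if $C$ is large.

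We bound the contribution of the other neighbors by Cauchy–Schwarz. A.a.s., for every $v$,
$$\sum_{u\sim v}|\phi(u)-\chi(u)|\le(\Phi+1)j+O\big(\Phi\sqrt{d/\eta}+d^{3/4}+d\delta\Phi\big)=O(\Phi d/\log d).$$
Dividing by $\tilde d_v\ge\eta d$ gives
$$\lambda\phi(v)=(A\chi)(v)/\tilde d_v+O(\eta\Phi).$$
Taking the maximum over $v$ shows that $\Phi=O(1)$. Finally, restrict $\phi$ to $V'$ and rescale it by a factor $1+O(\delta)$ so that $\|\phi\|_\pi=1$. The lemma follows because $\tilde d_v=d_v$ at heavy nodes. ∎

## D Propagation from the traps

Let $T_k$ be the part of $T$ supported on traps with $k$ nodes. For $1\le k\le K$ put
$$R_k=E+T_2+\dots+T_k,\qquad M_k=R_k+\lambda\phi\phi^*.$$
Thus $R_1=E$ and $M_K=\bar P$. These matrices are self-adjoint. By (3), bounds on the row sums of their powers also hold for column sums, up to a factor $n^{o(1)}$.

### D.1 Row sums

Let $\Pi$ be the coordinate projection onto $L$. We first show that, uniformly in $s\ge0$,
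$$\|E^s\|_\infty\preceq\eta^s,\qquad \|E^s-Q^s\|_{\max}\preceq1/n,\qquad \|E^s\Pi\|_\infty\preceq n^{-c/4}\eta^s\ \text{ if }s\ge r_0. \tag{8}$$

For the first bound, use $\|E\|_\infty=O(1)$ when $s\le2\Lambda$, and $\|E^s\|_\infty\le\sqrt{Cnd}\,\delta^s$ when $s>2\Lambda$.

The second follows from the first and the identity in (4), because $\|E-Q\|_{\max}=O(1/n)$ and $\|Q^j\|_1\le Cd$.

For the third, consider row $v$ of $E^{r_0}\Pi$. At most $J$ light nodes lie within distance $r_0$ of $v$, and their entries are $\preceq\delta^{r_0}\preceq n^{-c/4}$. At the other light nodes $Q^{r_0}$ vanishes, so their absolute entries sum to $\preceq|L|/n\preceq n^{-c}$. Now multiply on the left by $E^{s-r_0}$.

**Lemma D.1.** *Uniformly in $t\ge0$, $\|R_k^t\|_\infty\preceq(\mu_k+\eta)^t$.*

*Proof.* For $k=1$ this is (8), since $\mu_1=0$. Let $k\ge2$, $\rho=\mu_k+\eta\ge1/2$ and $T'=R_k-E$. Write $\hat X=D^{1/2}XD^{-1/2}$; this changes row sums by a factor at most $\sqrt{Cd}$. Define
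$$\Sigma_E=\sum_{s\ge0}\rho^{-s}\|\hat E^s\|_\infty,\qquad \Sigma_T=\sum_{s\ge1}\rho^{-s}\|\hat T'^s\|_\infty,\qquad \Sigma_L=\sum_{s\ge1}\rho^{-s}\|\Pi\hat E^s\Pi\|_\infty.$$

By (8), $\Sigma_E\preceq1$. The matrix $\hat T'$ is symmetric with blocks of size at most $k$. So Lemma 4.1(a) gives $\|\hat T'^s\|_\infty\le\sqrt k\,\mu_k^s$, and $\Sigma_T=O(1/\eta)$.

For $s<r_0$, splitting the light nodes into near and far ones as above gives $\|\Pi\hat E^s\Pi\|_\infty\le J\delta^s+n^{-c+o(1)}$. Using (8) for $s\ge r_0$, we obtain $\Sigma_L=O(\delta)$. In particular, $\Sigma_L\Sigma_T=o(1)$.

Expand $(\hat E+\hat T')^t$ into words, and group equal adjacent letters. A power of $\hat E$ lying between two powers of $\hat T'$ may be replaced by $\Pi\hat E^s\Pi$. Hence
$$\sum_{t\ge0}\rho^{-t}\|\hat R_k^t\|_\infty\le\Sigma_E+\Sigma_E^2\,\Sigma_T\sum_{m\ge0}(\Sigma_L\Sigma_T)^m\preceq1.\qquad∎$$

### D.2 Proof of Lemma 4.3

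Since $\|\Pi\phi\|_\pi=o(1)$, we have $\|M_k\|_\pi\le\max\{\mu_k,\nu\}+o(1)$. Expanding $M_k^t$ at the first and last occurrences of $\lambda\phi\phi^*$ gives
$$M_k^t-R_k^t=\sum_{i+j<t}\gamma_{t-1-i-j}\,(R_k^i\phi)(R_k^j\phi)^*, \tag{9}$$
where $\gamma_0=\lambda$ and $\gamma_l=\lambda^2\langle\phi,M_k^{l-1}\phi\rangle$ for $l\ge1$. For $t=O(\log n)$, Lemma D.1 then yields
$$\|M_k^t-R_k^t\|_{\max}\preceq\max\{\mu_k,\nu\}^t/n,\qquad \|M_k^t\|_\infty\preceq\max\{\mu_k,\nu\}^t. \tag{10}$$

We now add the traps and the signal in increasing order of eigenvalue. Let $k_0\ge1$ be the largest $k\le K$ with $\mu_k<\nu$, and define
$$S_t=M_{k_0}^t-R_{k_0}^t,\qquad Z_{k,t}=\begin{cases}R_k^t-R_{k-1}^t,&k\le k_0,\\ M_k^t-M_{k-1}^t,&k>k_0.\end{cases}$$
These terms sum to $\bar P^t-E^t$. The bounds on $\|S_t\|_{\max}$ and $\|Z_{k,t}\|_1$ follow from Lemma D.1 and (10). The bound on $\|Z_{k,t}\|_{\rm sum}$ follows from (4), since $\|T_k\|_{\rm sum}\preceq n^{1-kc}$.

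It remains to describe $S_tx$. Write $R=R_{k_0}$ and $M=M_{k_0}$. The vector $P\phi-\lambda\phi$ is bounded and supported on $L$. Hence
$$(1-\lambda)|\langle\mathbf 1,\phi\rangle|=|\langle\mathbf 1,P\phi-\lambda\phi\rangle|\preceq n^{-c}.$$
Since $R\phi=(P\phi-\lambda\phi)-\sum_{k>k_0}T_k\phi-\langle\mathbf 1,\phi\rangle\mathbf 1$, we get $\|R\phi\|_1\preceq n^{1-c}$. For $1\le j=O(\log n)$, Lemma D.1 now gives
$$\|R^j\phi\|_1\preceq n^{1-c}\nu^j,\qquad \|R^j\phi\|_\infty\preceq\nu^j,\qquad\text{and so}\qquad\|R^j\phi\|_\pi\preceq n^{-c/2}\nu^j.$$

From $M\phi-\lambda\phi=R\phi$ we obtain $\|M^l\phi-\lambda^l\phi\|_\pi\preceq n^{-c/2}\nu^l$. Therefore $\gamma_l=(1+o(1))\lambda^{l+1}$.

By Hoeffding's inequality, a.a.s. $|\langle R^j\phi,x\rangle|\preceq n^{-1/2-c/2}\nu^j$ for all $j$ in this range. By Littlewood–Offord, a.a.s. $|\langle\phi,x\rangle|\ge n^{-1/2}/\log n$. So the terms $j=0$ dominate in (9), and
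$$S_tx=\langle\phi,x\rangle\sum_{i<t}(1+o(1))\lambda^{t-i}R^i\phi.$$
The term $i=0$ is $\alpha_t\phi$. The other terms have total $\ell_1$ norm $\preceq|\alpha_t|\,n^{1-c}$. ∎

### D.3 Proof of Lemma 4.4

Let $T_\Gamma$ be the block of $T$ on $\Gamma$, padded with zeros. Its top eigenvalue $\mu_k$ is simple and has a constant gap. The eigenvector is $f(w_i)=\sin(i\pi/2k)$, extended by zero.

By Weyl and Davis–Kahan, $E+T_\Gamma$ has an eigenpair $(\mu,\psi)$ with $\mu=\mu_k\pm\delta$ and $\sum_vd_v(\psi(v)-f(v))^2=O(\delta^2)$. Thus $h=T_\Gamma\psi$ is supported on $\Gamma$, where its entries lie between positive constants. The eigenvalue equation gives
$$\psi=\sum_{s\ge0}\mu^{-s-1}E^sh. \tag{11}$$

*Property 1.* The first bound in (8) gives $\|\psi\|_1\preceq1$. Let $w$ be farther than $r_0/2$ from $\Gamma$. The terms $s\le r_0/2$ contribute $\preceq1/n$ at $w$, because $(Q^sh)(w)=0$. The others contribute $\preceq(\delta/\mu)^{r_0/2}\preceq n^{-c/8}$.

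*Property 2.* The terms $s>2\Lambda$ contribute $\preceq1/n$ to each entry. So (8) gives
$$\psi(v)\ge\sum_{s\le2\Lambda}\mu^{-s-1}(Q^sh)(v)-n^{-1+o(1)}.$$
All summands are nonnegative. The given path, extended to $w_1$, contributes $\Omega((Cd)^{-r-1})\succeq d^{-r}$, which is polynomially larger than $1/n$.

*Property 3.* Since $\Gamma$ is isolated, $Q^sh$ vanishes on $L\setminus\Gamma$ for $s\le r_0$. These terms of (11) contribute $\preceq|L|/n$ to the $\ell_1$ norm of $\psi$ on $L\setminus\Gamma$. By (3) and the third bound in (8), the terms $s>r_0$ contribute $\preceq n^{-c/4}$. Therefore
$$\|R_k\psi-\mu\psi\|_1=\|(T_2+\dots+T_k-T_\Gamma)\psi\|_1\preceq n^{-c/4}.$$
By Lemma D.1 and (4), $\|R_k^t\psi-\mu^t\psi\|_1\preceq n^{-c/4}\mu_k^t$.

Finally, $\sum_{j=2}^kZ_{j,t}-R_k^t$ equals $-E^t$ if $k\le k_0$, and equals $-E^t+(M_k^t-R_k^t)-S_t$ otherwise. By (3) and (10), its entries are $\preceq\delta^t+\mu_k^t/n$. Apply this matrix to $\psi$ and use $\|\psi\|_1\preceq1$. ∎

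## E Proof of Theorem 5.1

All degrees are at most $\log n$ with probability $1-n^{-\omega(1)}$. Fix $k\ge2$ with $\mu_k^{\tau_0\log n}\ge n^{-1/10}$, and put $r=\lceil kd/\log d\rceil$. Since $d=o(\log n)$, we have $(\log n)^{r+k}=n^{o(1)}$.

Call a node $v$ *good* if:

1. for each $1\le i\le r$, at least $d/2$ nodes lie at distance $i$ from $v$;
2. at least $d/4$ nodes at distance $r$ from $v$ are the first node $w_1$ of a $k$-tail;
3. given $G$, a random walk of $\lceil\tau_0\log n\rceil$ steps from $v$, together with the ball of radius $r$ around $v$, contains a cycle with probability at most $n^{-1/2}$.

We show that a fixed $v$ is good a.a.s. Its ball of radius $r+k$ has $n^{o(1)}$ nodes, so breadth-first exploration couples it a.a.s. with a Poisson$(d)$ branching process.

The size of generation $i$, divided by $d^i$, is a martingale with variance at most $1/(d-1)$. By Kolmogorov's inequality, a.a.s. every generation $i$ has at least $d^i/2$ nodes. Each node of generation $r$ independently starts a $k$-tail with probability $d^{k-1}e^{-kd}$, and $d^r\ge e^{kd}$. This gives conditions 1 and 2.

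For condition 3, reveal the edges at the nodes of the ball, and then at each new node the walk visits. While the degrees seen are at most $\log n$, only $n^{o(1)}$ nodes are discovered. A cycle requires an edge between two nodes that were already discovered, which has probability $n^{-1+o(1)}$. Markov's inequality gives condition 3. Hence a.a.s. all but $o(n)$ nodes are good.

Let $v$ be good and $H=P^t-P^{t-1}$, acting on all of $V$. If $t\le r$, each node $w$ at distance $t$ from $v$ has $H(v,w)\ge(\log n)^{-r}$.

If $t>r$, let $s\in\{t-1,t\}$ have the parity of $r$, and let $s'$ be the other value. For each tail $\Gamma$ in condition 2, with block $P_\Gamma$ in $P$,
$$P^s(v,w_1)\ge(\log n)^{-r}P_\Gamma^{\,s-r}(w_1,w_1)\ge(\log n)^{-r}\,\Omega(\mu_k^s)\ge n^{-1/9}.$$
The middle inequality holds because $s-r$ is even, so all terms of the spectral expansion are nonnegative. A walk reaching $w_1$ at time $s'$ closes an odd cycle with the ball, so $P^{s'}(v,w_1)\le n^{-1/2}$.

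In both cases, row $v$ of $H$ has at least $d/4$ entries of modulus greater than $2\theta$, where $\theta=n^{-1/8}$. Also $\|H\|_1\|H\|_{\rm sum}=O(n\log n)$. Apply Lemma 4.5, with $\varrho=O(d^{-1/2})$, to the good nodes of each community. A union bound over the rounds completes the proof. ∎
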